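# A surface in $\mathbb R^n$ that lies in no $\mathbb R^3$ and admits a Bianchi transformation admits no other Bäcklund transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a connected surface of class $C^3$ in $\mathbb R^n$, $n\ge4$, lie in no three-dimensional affine subspace. We prove that if it admits a Bianchi transformation, then it admits no other Bäcklund transformation of class $C^2$, whatever the angle. Gorkavyy and Nevmerzhitska obtained this for two Bianchi transformations of a $C^6$ surface in $\mathbb R^4$. We also show that uniqueness fails in Hilbert space for surfaces of any finite smoothness.

**Keywords:** pseudo-spherical surface, Bianchi transformation, Bäcklund transformation, conjugate net, analytic continuation

**UDC** 514

## 1 Introduction

We study Bianchi and Bäcklund transformations of two-dimensional surfaces of arbitrary codimension. In $\mathbb R^3$ these transformations act on pseudo-spherical surfaces, that is, surfaces of constant negative Gauss curvature, and generate solutions of the sine-Gordon equation [11]. Their study for surfaces in $\mathbb R^4$ began with Aminov and Sym [1]. It was continued, also in $\mathbb R^n$, by Gorkavyy and Nevmerzhitska [3]–[10]; see the survey [6].

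By a *transformation* of a regular surface $F^2\subset\mathbb R^n$ we mean a diffeomorphism $\psi:F^2\to\tilde F^2$ of class $C^2$ onto a regular surface such that $\psi(x)\ne x$ for all $x$. Consider the following conditions.

- $(B_1)$ The line through $x$ and $\psi(x)$ is tangent to $F^2$ at $x$ and to $\tilde F^2$ at $\psi(x)$.
- $(B_2)$ The distance $|\psi(x)-x|$ is a constant $l$.
- $(B_3)$ The angle $\omega$ between the tangent planes at $x$ and $\psi(x)$ equals $\pi/2$.

The angle is measured between the directions in the two planes that are orthogonal to their common line.

**Definition 1.** A *Bianchi transformation* is one that satisfies $(B_1)$–$(B_3)$. A *Bäcklund transformation* is one that satisfies $(B_1)$, $(B_2)$ and has a constant angle $\omega\in(0,\pi/2]$.

A pseudo-spherical surface in $\mathbb R^3$ locally has a one-parameter family of Bäcklund transformations for each angle. In $\mathbb R^4$ only special pseudo-spherical surfaces have a Bianchi transformation. They are described in [4], and examples are given in [5].

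The closest result to ours is the main theorem of Gorkavyy and Nevmerzhitska [9, Theorem 1]: a surface of class $C^6$ in $\mathbb R^4$ that lies in no $\mathbb R^3$ has at most one Bianchi transformation. Their argument eliminates unknowns from the Gauss–Codazzi–Ricci equations and uses the fact that the normal bundle has rank two. In higher codimension these equations contain more and more free functions, and we know of no uniqueness theorem for $n\ge5$. The results in $\mathbb R^n$ of [8], [10] concern degenerate transformations.

Our main result covers every codimension and allows the second transformation to have any angle.

**Theorem 1.** *Let $F^2$ be a connected regular surface of class $C^3$ in $\mathbb R^n$, $n\ge4$, that lies in no three-dimensional affine subspace. If $F^2$ admits a Bianchi transformation, then this is its only Bäcklund transformation. In particular, $F^2$ admits at most one Bianchi transformation.*

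A Bianchi transformation of class $C^1$ is automatically of class $C^2$ (see Section 2), so Theorem 1 contains the theorem of [9].

Locally, each of the two transformations needs only two of the three conditions. Recall that the *point codimension* of a surface at $x$ is the dimension of the span of the values of its second fundamental form at $x$.

**Theorem 2.** *Let $F^2\subset\mathbb R^n$ be a pseudo-spherical surface of class $C^3$. Suppose that a transformation $\psi_1$ satisfies $(B_1)$, $(B_2)$ and a transformation $\psi_2$ satisfies $(B_1)$, $(B_3)$. Then $\psi_1=\psi_2$ at every point where the point codimension is at least $2$.*

The finite dimension of the ambient space cannot be dropped.

**Theorem 3.** *For every integer $k\ge3$ there is a regular surface of class $C^k$ in the Hilbert space $\ell^2$, of curvature $-1$, that admits two different Bianchi transformations and has no open part in a finite-dimensional affine subspace.*

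We do not decide whether a surface as in Theorem 1 can have two Bäcklund transformations with both angles different from $\pi/2$.

The proof runs as follows. Two different transformations produce a special conjugate net (Section 2). A unit vector field attached to this net satisfies a linear hyperbolic system. The coefficients of the system extend to the absolute of the Lobachevsky plane, and solutions that are regular near a point of the absolute tend to zero there (Section 3). The surface itself need not reach the absolute. In finite dimension, however, the unit field gives rise to a complex solution that does reach it and still has scalar square $1$ (Section 4). Theorem 3 is proved in Section 5.

## 2 Bitangent transformations and the conjugate net

The reduction in this section follows [3], [4], [7], [9]. We include proofs because our assumptions on dimension and smoothness are weaker.

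Let $r$ be the position vector of $F^2$, $\nabla$ its Levi-Civita connection and $L$ its vector-valued second fundamental form. The derivative in $\mathbb R^n$ of a tangent field $e$ is $\partial_Xe=\nabla_Xe+L(X,e)$.

A transformation satisfying $(B_1)$ has the form $\tilde r=r-\lambda e$, where $\lambda>0$ and $e$ is a unit tangent field of class $C^2$. Then
$$\partial_X\tilde r=X-(\partial_X\lambda)e-\lambda\nabla_Xe-\lambda L(X,e).$$
Since $e$ is tangent to $\tilde F^2$, there is a continuous field $X\neq0$ with $\partial_X\tilde r=e$. For this field,
$$L(X,e)=0,\tag{1}$$
$$\lambda\nabla_Xe=X-\langle X,e\rangle e.\tag{2}$$
Condition $(B_3)$ says that the tangent direction of $F^2$ orthogonal to $e$ is normal to $\tilde F^2$. Thus it is equivalent to the validity of (2) for **all** tangent vectors $X$. In particular, it implies $\nabla_ee=0$.

A unit geodesic field of class $C^2$ determines local semi-geodesic coordinates of class $C^2$, in which the field is $\partial_\tau$ and
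$$ds^2=d\tau^2+J^2du^2,\qquad J(u,0)=1,\qquad J_{\tau\tau}=-KJ.\tag{3}$$

**Lemma 1.** *A surface with a Bianchi transformation has curvature $K=-1/l^2$. Two Bianchi transformations of a connected surface that agree at one point agree everywhere.*

*Proof.* Equation (2) holds for all $X$ with $\lambda=l$. In the coordinates (3) of the field $e$ it gives $J_\tau=J/l$, so $K=-1/l^2$. Along any curve, (2) is an ordinary differential equation for $e$. Hence $e$ is determined by $l$ and its value at one point. ∎

In this case (2) also expresses the first derivatives of $e$ as $C^1$ functions of the point and of $e$. This explains why a Bianchi transformation of class $C^1$ is of class $C^2$.

**Lemma 2.** *Under the assumptions of Theorem 2, suppose that $\psi_1(x)\ne\psi_2(x)$ at a point of point codimension at least $2$. Then some open part of $F^2$ carries linearly independent unit tangent fields $e,f$ of class $C^2$ such that*
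$$\nabla_ff=0,\qquad \partial_fe=p\,(f-\langle e,f\rangle e),\qquad p=\mathrm{const}>0.\tag{4}$$

*Proof.* We work in a neighbourhood of $x$ where $\psi_1\ne\psi_2$ and the point codimension is at least $2$. Write the transformations as $r-le$ and $r-\lambda f$, and let $X$, $X'$ be the corresponding fields from (1), (2). By $(B_3)$, $\nabla_ff=0$.

The field $X$ cannot be collinear with $e$ on an open set. Otherwise (1) and (2) give $\partial_ee=0$, so $r=r_0(u)+\tau e(u)$ in the coordinates (3). Then $J^2$ is a polynomial in $\tau$, which contradicts (3) when $K$ is a negative constant. We therefore pass to an open set on which $X$ and $e$ are independent.

Next, $f$ cannot equal $\varepsilon e$, $\varepsilon=\pm1$, on an open subset. Otherwise (2), applied to both transformations, gives
$$l\nabla_Xe=X-\langle X,e\rangle e=\varepsilon\lambda\nabla_Xe .$$
The middle vector is nonzero, so $l=\varepsilon\lambda$ and $\psi_1=\psi_2$. We therefore pass to an open set on which $e$ and $f$ are independent.

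Regard $L$ as a linear map on the symmetric square of the tangent plane. Its kernel has dimension at most $1$ and, by (1), contains the symmetric products $X\cdot e$ and $X'\cdot f$. These products are thus proportional. By uniqueness of factorization, $X$ is collinear with $f$. Now (1) and (2) give (4) with $p=1/l$. ∎

The integral curves of $e$ and $f$ form a conjugate net, one family of which consists of geodesics. After a homothety we may take $K=-1$. Theorem 2 then follows from Lemma 2 and the next statement, which is proved in Sections 3 and 4.

**Proposition 1.** *For no $n$ does a $C^3$ surface of curvature $-1$ in $\mathbb R^n$ carry linearly independent unit tangent fields $e,f$ of class $C^2$ satisfying (4).*

Let us deduce Theorem 1 from Theorem 2. Let $\psi_2$ be a Bianchi transformation and $\psi_1$ a Bäcklund transformation of $F^2$. By Lemma 1 the surface is pseudo-spherical.

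Suppose that the point codimension is at most $1$ everywhere. We use Allendoerfer's classical argument. Locally $L=b\,\nu$, where $\nu$ is a unit normal field of class $C^1$ and the form $b$ is nondegenerate, because $K\neq0$. The Codazzi equations give
$$b(X_1,X_3)\nabla^\perp_{X_2}\nu=b(X_2,X_3)\nabla^\perp_{X_1}\nu,$$
so $\nabla^\perp\nu=0$. Then the space $TF^2\oplus\mathbb R\nu$ is constant and $F^2$ lies in an affine $\mathbb R^3$, contrary to the assumption.

Hence the point codimension is at least $2$ on a nonempty open set, and $\psi_1=\psi_2$ there by Theorem 2. The constant angle of $\psi_1$ is therefore $\pi/2$, and Lemma 1 gives $\psi_1=\psi_2$ everywhere.

## 3 Fundamental equations in semi-geodesic coordinates

Assume that a surface and fields as in Proposition 1 exist. Introduce the coordinates (3) of the field $f$ and put
$$r_\tau=f,\qquad r_u=JY,\qquad N=-f_\tau .$$
The unit tangent fields $f,Y$ are of class $C^2$. The field $N$ is of class $C^1$ and is normal to the surface. Since $K=-1$,
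$$J=\cosh\tau+j(u)\sinh\tau,\qquad j(u)=\langle f_u,Y\rangle|_{\tau=0}\in C^1 .$$
Conditions (4) are unchanged when $f$ is replaced by $-f$, so we may assume $j(0)\geq0$. Choose the direction of $u$ so that $e=cf+sY$ with $s>0$.

The scalar product of the second equation in (4) with $f$ gives $c_\tau=p(1-c^2)$. Hence $c=\tanh(p\tau+h(u))$ with $h\in C^2$, and $s_\tau=-pcs$. Put
$$S=c/s=\sinh(p\tau+h(u)),\qquad \Theta=JS .$$
Substituting $e=cf+sY$ into (4), we obtain $cf_\tau+sY_\tau=0$, that is, $Y_\tau=SN$. Then $f_u=(JY)_\tau=J_\tau Y+\Theta N$. Differentiating this equality in $\tau$, we arrive at the linear system
$$Y_\tau=SN,\qquad N_u+\Theta N_\tau=-JY-(2J_\tau S+JS_\tau)N.\tag{5}$$
Our solution also satisfies
$$\langle Y,Y\rangle=1,\qquad\langle Y,N\rangle=0.\tag{6}$$

Fix a small $\delta>0$ such that $j>-1$ on $[0,\delta]$. The explicit formulas define $J$, $S$, $\Theta$, and hence the system (5), on the whole half-strip $0\le u\le\delta$, $\tau\ge0$. These functions are entire in $\tau$. As $\tau\to\infty$ we have, uniformly in $u$,
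$$\frac{J_\tau}{J}\to1,\qquad\frac{\Theta_\tau}{\Theta}\to p+1,\qquad \frac{S_u}{S}=O(1).\tag{7}$$
Moreover, there are $\tau_0$ and $C$ such that
$$\Theta>0,\qquad \frac1\Theta+\Bigl|\partial_u\frac1\Theta\Bigr|\le Ce^{-\tau}\qquad\text{for }\tau\ge\tau_0 .\tag{8}$$

We reserve the word *characteristics* for the solutions of $d\tau/du=\Theta$. On the surface they are the integral curves of $e$. For $\tau\ge\tau_0$ they are graphs $u=w(\tau)$ with $w'=1/\Theta$.

**Lemma 3.** *Let $u=w(\tau)$, $\tau\ge\tau_1\ge\tau_0$, be a characteristic with $w(\tau)\to u_*\le\delta$ as $\tau\to\infty$, and let*
$$\Delta=\{(u,\tau):\ \tau\ge\tau_1,\ w(\tau)\le u\le u_*\}.$$
*If $(Y,N)$ is any $C^1$ solution of (5) on $\Delta$ with values in $\mathbb C^m\times\mathbb C^m$, then $Y\to0$ as $\tau\to\infty$, uniformly in $u$.*

*Proof.* Let $D=\partial_\tau+\Theta^{-1}\partial_u$ be the derivative in $\tau$ along characteristics. Put
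$$P=Y_\tau=SN,\qquad Q=DY,\qquad \mu=\frac{2J_\tau}{J}-\frac{S_u}{S\Theta},\qquad\kappa=\frac{\Theta_\tau}{\Theta}.$$
The second equation of (5) becomes
$$DP=-Y-\mu P .$$
Since $P\in C^1$, the derivative $\partial_\tau Y_u$ exists and equals $P_u$. Differentiating $Q=P+Y_u/\Theta$ gives
$$Q_\tau=DP-\kappa(Q-P)=-\kappa Q-Y+(\kappa-\mu)P .$$
By (7) and (8), $\mu\to2$ and $\kappa\to p+1$.

Introduce the variables
$$y_1=\tfrac13Y,\qquad y_2=P+\tfrac12Y,\qquad y_3=\tfrac13Q,$$
and let $\|y\|$ be the largest of their Hermitian norms. The equations take the form
$$\begin{aligned}
\partial_\tau y_1&=-\tfrac12\Bigl(y_1-\tfrac23y_2\Bigr),\\
Dy_2&=-2\Bigl(y_2-\tfrac34y_3+o(\|y\|)\Bigr),\\
\partial_\tau y_3&=-(p+1)\Bigl(y_3+\tfrac12y_1-\tfrac{p-1}{3(p+1)}\,y_2+o(\|y\|)\Bigr).
\end{aligned}$$
The error terms are linear in $y$, with coefficients that tend to zero uniformly as $\tau\to\infty$.

Thus, along vertical lines or along characteristics, $dy_i/d\tau=-\gamma_i(y_i-\eta_i)$ with constants $\gamma_i>0$. The numbers $\frac23$, $\frac34$ and $\frac12+\frac{|p-1|}{3(p+1)}$ do not exceed $\frac56$. Hence $|\eta_i|\le\frac67\|y\|$ for all $\tau\ge\tau_2$, if $\tau_2\ge\tau_1$ is large enough.

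Let $M(\tau)$ be the maximum of $\|y\|$ on the section of $\Delta$ at height $\tau$. It is a continuous function. From any point of $\Delta$, both the vertical line and the characteristic stay in $\Delta$ as $\tau$ decreases to $\tau_1$. Integrating along them, we get for $\tau>t\ge\tau_2$
$$|y_i(u,\tau)|\le e^{-\gamma_i(\tau-t)}M(t)+\tfrac67\bigl(1-e^{-\gamma_i(\tau-t)}\bigr)\max_{[t,\tau]}M .\tag{9}$$
If $\max_{[t,\tau]}M$ exceeded $M(t)$, then (9) would fail at a point where this maximum is attained. So $M$ is nonincreasing on $[\tau_2,\infty)$ and has a limit $M_\infty$. Letting $\tau\to\infty$ in (9) gives $M_\infty\le\frac67M(t)$ for every $t\geq\tau_2$. Hence $M_\infty=0$. ∎

## 4 Continuation to the absolute

Let $\tau=T(u,v)$ be the characteristic with $T(0,v)=v$. Choose an open interval $I_0$ of small positive numbers and decrease $\delta$, so that the characteristics with $v\in I_0$ stay in the part $\tau>0$ of the coordinate neighbourhood for $0\le u\le\delta$.

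We have $T_v=\exp\int_0^u\Theta_\tau\,du>0$, so $(u,v)$ are coordinates of class $C^1$. Since $\Theta$ is entire in $\tau$, the theorem on analytic dependence on initial data applies. Namely, if $T(\cdot,v)$ exists on $[0,u']$ for all $v$ in a compact interval, then $v\mapsto T(\cdot,v)\in C^1[0,u']$ extends holomorphically to a complex neighbourhood of that interval.

**Lemma 4.** *Let $v_0\in I_0$ and $0<u_1<u_2\le\delta$. There are uncountably many $v_*>v_0$ with the following properties:*

1. *$T(\cdot,v_*)$ is defined on an interval $[0,u_*)$ with $u_1<u_*<u_2$, and tends to $+\infty$ as $u\to u_*$;*
2. *for $v_0\le v<v_*$, the function $T(\cdot,v)$ is defined on all of $[0,u_*]$.*

*Proof.* Fix $\bar u\in(u_1,u_2)$ and take any sufficiently large $\bar\tau$. Consider the characteristic through $(\bar u,\bar\tau)$. To the left of this point it stays above $T(\cdot,v_0)$ and below the level $\bar\tau$. It therefore reaches the axis $u=0$ at some $v_*>v_0$, and different $\bar\tau$ give different $v_*$. To the right, by (8), it is a graph $u=w(\tau)$, where $w$ increases to a limit $u_*\le\bar u+Ce^{-\bar\tau}<u_2$. This proves the first property.

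For $v_0\le v<v_*$, the function $T(\cdot,v)$ lies between $T(\cdot,v_0)$ and $T(\cdot,v_*)$, so it exists on $[0,u_*)$. If it were unbounded, then for large $\tau$ it would be a graph $u=\tilde w(\tau)\neq w(\tau)$ with the same limit $u_*$. But (8) gives
$$\Bigl|\frac{d}{d\tau}\ln|\tilde w-w|\Bigr|\le Ce^{-\tau},$$
so $\tilde w-w$ cannot tend to zero. Hence $T(\cdot,v)$ is bounded and extends to $u_*$. ∎

The next lemma is the only place where we use $n<\infty$. Its proof rests on the finite rank of a Gram kernel. A related use of scalar products along curves, through their "shared dimension", appears in [2] for a different problem.

**Lemma 5.** *There are an integer $m\le n$, a domain $\Delta$ as in Lemma 3, and a $C^1$ solution $(\hat Y,\hat N)$ of (5) on $\Delta$ with values in $\mathbb C^m\times\mathbb C^m$, such that the squares of the components of $\hat Y$ sum to $1$.*

*Proof.* In the coordinates $(u,v)$ the system (5) reads
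$$Y_v=\beta N,\qquad N_u=-JY-\alpha N,\tag{10}$$
where $\beta=T_vS$, $\alpha=2J_\tau S+JS_\tau$, and all coefficients are evaluated at $\tau=T(u,v)$. We often omit the argument $v$. With $E(u,x)=\exp\bigl(-\int_x^u\alpha\bigr)$, the second equation integrates to
$$N(u)=E(u,u')N(u')-\int_{u'}^uE(u,x)J(x)Y(x)\,dx .\tag{11}$$

*Step 1. Choice of a basis.* The function
$$d(u)=\max_{v\in I_0}\ \dim\operatorname{span}\{Y(x,v):0\le x\le u\}$$
is nondecreasing and takes values in $\{1,\dots,n\}$. Hence there are $0<u_1<u_2\le\delta$ with $d(u_1)=d(u_2)=m$. Choose $v_0\in I_0$ and $x_1,\dots,x_m\in[0,u_1]$ so that the vectors $Y_i(v)=Y(x_i,v)$ are independent at $v_0$. For $v$ near $v_0$ they form a basis of
$$W(v)=\operatorname{span}\{Y(x,v):0\le x\le u_2\}.$$

*Step 2. Scalar products are analytic in $v$.* For $u,u'\in[0,u_1]$ put
$$G(u,u')=\langle Y(u),Y(u')\rangle,\qquad H(u,u')=\langle N(u),Y(u')\rangle .$$
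By (6), $H(u',u')=0$. Therefore (11) and (10) give
$$\begin{aligned}H(u,u')&=-\int_{u'}^uE(u,x)J(x)G(x,u')\,dx,\\ G_v(u,u')&=\beta(u)H(u,u')+\beta(u')H(u',u).\end{aligned}\tag{12}$$
This is a closed linear ordinary differential equation for $G$ in the Banach space $C([0,u_1]^2)$.

Let $I_1$ be the interval of all $v\ge v_0$ for which $T(\cdot,v)$ exists on $[0,u_1]$. The coefficients of (12) are analytic on $I_1$. Hence $G$ and $H$ extend holomorphically in $v$ to a complex neighbourhood of every compact subinterval of $I_1$.

Put $g_{ij}(v)=G(x_i,x_j)$. The analytic function $\det(g_{ij})$ is nonzero at $v_0$, so its zeros are isolated. Write $(g^{ij})$ for the inverse matrix.

*Step 3. Reduction to $\mathbb R^m$.* For $v$ near $v_0$, choose a parallel orthonormal frame of $W(v)$. This is a $C^1$ family of linear isometries $O(v):\mathbb R^m\to\mathbb R^n$ with image $W(v)$ and $O^{\mathsf T}O_v=0$. For $0\le u\le u_2$ put
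$$\hat Y=O^{\mathsf T}Y,\qquad\hat N=O^{\mathsf T}N .$$
Since $Y=O\hat Y$, we have $O_v^{\mathsf T}Y=0$. Hence $(\hat Y,\hat N)$ again satisfies (10). Also $\langle\hat Y,\hat Y\rangle=1$, and this pair has the same functions $G$ and $H$.

The vectors $\hat Y_i=\hat Y(x_i,\cdot)$ form a basis of $\mathbb R^m$. Expanding $\hat N$ in this basis and writing $z(v)=\hat N(0,v)$, we obtain
$$\frac{d\hat Y_i}{dv}=\beta(x_i)\sum_{j,k}H(x_i,x_j)\,g^{jk}\,\hat Y_k,\qquad z=\sum_{j,k}H(0,x_j)\,g^{jk}\,\hat Y_k.\tag{13}$$
The first equation is a linear system with meromorphic coefficients. Consequently $z$ is analytic near $v_0$. It continues analytically along every path that lies in a neighbourhood from Step 2 and avoids the zeros of $\det(g_{ij})$.

*Step 4. Continuation of the solution.* Every $v_*$ given by Lemma 4 belongs to $I_1$, because $u_*>u_1$. Choose one for which $\det(g_{ij})(v_*)\ne0$. Then choose $v_1\in(v_0,v_*)$ so that the determinant has no zeros on $[v_1,v_*]$.

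Join $v_0$ to $v_1$ by a complex path that avoids the zeros of the determinant. Take it so close to $[v_0,v_1]$ that the functions of Step 2 and $T(\cdot,v)\in C^1[0,u_*]$ are holomorphic along it. Continue $z$ along this path and then along the real segment $[v_1,v_*]$. The resulting branch is holomorphic on this closed segment, including the endpoint $v_*$.

Since $u_*<u_2$, near $v_0$ the pair $(\hat Y,\hat N)$ is defined for $0\le u\le u_*$ and satisfies
$$\hat Y_v=\beta\hat N,\qquad \hat N(u)=E(u,0)\,z(v)-\int_0^uE(u,x)J(x)\hat Y(x)\,dx.\tag{14}$$
With $z$ known, this is a linear inhomogeneous equation for $\hat Y$ in the Banach space $C^1([0,u_*];\mathbb C^m)$, with holomorphic coefficients. So $\hat Y$ continues along the path to $v_1$. By Lemma 4 it then continues along $[v_1,v_*)$.

For each $u'<u_*$, the restriction of (14) to $[0,u']$ is a closed equation whose coefficients are holomorphic at $v_*$ as well. The restriction of $\hat Y$ to $[0,u']$ therefore continues to $v_*$. By uniqueness these continuations agree. We obtain a $C^1$ solution of (10) on
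$$\bigl([0,u_*]\times[v_1,v_*]\bigr)\setminus\{(u_*,v_*)\}.$$
For each $u$, the sum of the squares of the components of $\hat Y$ is analytic in $v$ and equals $1$ near $v_0$. Hence it equals $1$ throughout.

Finally, write the upper part of the characteristic $v=v_*$ as $u=w(\tau)$. Take $\tau_1$ large, in particular larger than $\max_{[0,u_*]}T(\cdot,v_1)$. The characteristic through any point of the corresponding domain $\Delta$, followed to the left, stays between $T(\cdot,v_1)$ and $T(\cdot,v_*)$ and reaches $u=0$. Thus $\Delta$ is covered by the coordinates $(u,v)$ from the set above. Returning to $(u,\tau)$ gives the required solution. ∎

The solution of Lemma 5 has $|\hat Y|\ge1$ in the Hermitian norm, whereas Lemma 3 gives $\hat Y\to0$. This contradiction proves Proposition 1, and with it Theorems 1 and 2.

## 5 Surfaces in Hilbert space

We now prove Theorem 3. In the plane of curvature $-1$, take the gradients $e_*,f_*$ of Busemann functions of two different points of the absolute. Each is a unit field satisfying (2) for all $X$ with $\lambda=1$.

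Near a point where $c=\langle e_*,f_*\rangle$ satisfies $0<|c|<1$, choose smooth coordinates, centred at that point, with $\partial_u=ae_*$, $\partial_v=bf_*$ and $a,b>0$. The equality $\nabla_{\partial_v}\partial_u=\nabla_{\partial_u}\partial_v$ gives
$$a_v=b_u=ab(1+c).\tag{15}$$

**Lemma 6.** *For every integer $k\ge3$ there are functions $e,f$ of class $C^{k-1}$ on a small coordinate rectangle, with values in a separable real Hilbert space $\mathcal H$, such that*
$$e_v=b(f-ce),\qquad f_u=a(e-cf),\qquad|e|=|f|=1,\qquad\langle e,f\rangle=c.\tag{16}$$

*Proof.* Let $I=[0,\delta]$ with $\delta$ small. We first construct data on $I\times\{0\}$.

In the Sobolev space $H^{k+1}(\mathbb R)$, let $\rho(x)$ be the vector representing evaluation at $x$, normalized to length $1$. Then $\langle\rho(x),\rho(x')\rangle$ is a constant multiple of
$$\int e^{i\xi(x-x')}(1+\xi^2)^{-k-1}d\xi,$$
which is of class $C^{2k}$, and $|\rho'|$ is a positive constant. Put $f_0(u)=\rho(\theta(u))$, where the smooth increasing function $\theta$ is chosen so that $|f_0'|=a\sqrt{1-c^2}$ at $v=0$. Put $e_0=cf_0+f_0'/a$. The pair $e_0,f_0$ satisfies all conditions in (16) except the first, which does not apply to it.

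Let $\mathcal H$ be the closed span of $f_0(I)$. The map
$$y\mapsto\varphi=\langle f_0(\cdot),y\rangle\tag{17}$$
is bounded and bijective from $\mathcal H$ to $H^{k+1}(I)$, and hence is an isomorphism.

Put
$$\chi=\exp\Bigl(-\int_0^uac\Bigr),\qquad V\varphi=\chi\int_0^u\frac{a\varphi}{\chi},\qquad A=b(V-c).$$
With $z(v)=f(0,v)$, the differential equations in (16) become
$$f=\chi z+Ve,\qquad e_v=Ae+b\chi z.\tag{18}$$

We use two Banach spaces of functions $I\to\mathcal H$. The space $\mathcal L$ consists of the functions $g$ for which $y\mapsto\langle g(\cdot),y\rangle$ is a bounded operator $\mathcal H\to H^k(I)$. The space $\mathcal E\subset\mathcal L$ corresponds to the nuclear operators, with the nuclear norm. Its elements are the sums $\sum\varphi_i(u)y_i$ with $\sum\|\varphi_i\|_{H^k}|y_i|<\infty$.

The operators $V$ and $A$ act boundedly on both spaces and depend smoothly on $v$. Since $H^k(I)$ is a Banach algebra, the pointwise scalar product is a bounded bilinear map $\mathcal L\times\mathcal E\to H^k(I)$.

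Let $e^\circ(v)\in\mathcal L$ solve $e^\circ_v=Ae^\circ$ with $e^\circ(0)=e_0$. We look for $e$ in the form $e^\circ+Z$ with $Z\in\mathcal E$. Consider
$$\Psi(v,Z,z)=\bigl(\chi\langle e,z\rangle+\langle e,Ve\rangle-c,\ \ |z|^2-1\bigr).$$
This is a smooth map into $H^k(I)\times\mathbb R$. By the preceding paragraph, only the term $\langle e^\circ,Ve^\circ\rangle$ needs to be checked. The kernel $\langle e^\circ(u),e^\circ(u')\rangle$ satisfies the linear equation in $v$ whose generator is the sum of $A$ acting in $u$ and $A$ acting in $u'$. This generator is bounded on $C^k(I\times I)$, and the initial kernel belongs to $C^{2k-2}\subset C^k$. So the kernel is a smooth function of $v$ with values in $C^k(I\times I)$. Applying $V$ in $u'$ and restricting to the diagonal gives the term in question.

We have $\Psi(0,0,f_0(0))=0$. Under the identification (17), the derivative of $\Psi$ in $z$ at this point is
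$$\varphi\mapsto\bigl(\chi\,(c\varphi+\varphi'/a),\ 2\varphi(0)\bigr).$$
It is an isomorphism $H^{k+1}(I)\to H^k(I)\times\mathbb R$. By the implicit function theorem, $\Psi=0$ has a smooth local solution $z=z(v,Z)$. The equation
$$Z_v=AZ+b\chi\,z(v,Z),\qquad Z(0)=0,$$
then has a smooth solution in $\mathcal E$ for small $|v|$.

We obtain a solution of (18) with $\langle e,f\rangle=c$, $|e(u,0)|=1$ and $|f(0,v)|=1$. The equations
$$(|e|^2)_v=2bc(1-|e|^2),\qquad(|f|^2)_u=2ac(1-|f|^2)$$
give $|e|=|f|=1$ everywhere. Finally, the embedding $H^k(I)\subset C^{k-1,1/2}(I)$ shows that $\mathcal L$ embeds continuously in $C^{k-1}(I;\mathcal H)$. Hence $e,f\in C^{k-1}$. ∎

By (15) and (16), $(ae)_v=(bf)_u$. So there is a map $r$ of class $C^k$ with $r_u=ae$ and $r_v=bf$. It is an isometric immersion of a domain of the Lobachevsky plane, and we shrink this domain as needed.

The vector $r_{uv}$ is tangent, so $L(e,f)=0$. The Gauss equation gives $\langle L(e,e),L(f,f)\rangle=c^2-1\ne0$, and hence $L(e,e)\neq0$. Since $\nabla_ee=0$,
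$$(r-e)_u=a\bigl(e-L(e,e)\bigr),\qquad(r-e)_v=bc\,e .$$
As $c\ne0$, the surface $r-e$ is regular. Its tangent plane is spanned by $e$ and the normal vector $L(e,e)$. Thus $r\mapsto r-e$ is a Bianchi transformation. By symmetry so is $r\mapsto r-f$, and the two are different.

The fields $e,f$ satisfy (4) with $p=1$. By Proposition 1, no open part of the surface lies in a finite-dimensional affine subspace. Theorem 3 is proved.
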